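# A Short Proof of the Augmentation Theorem for Biconnectivity and General Edge-Connectivity Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be an undirected multigraph with $n\ge 3$ vertices and $m$ adjacent pairs, and let $r(x,y)\ge 2$ be an integer requirement for each pair of vertices. Ishii, Nagamochi and Ibaraki gave a min-max formula for the number of new edges needed to make $G$ biconnected with local edge-connectivities at least $r$. They also gave an $O(n^3(m+n)\log(n^2/(m+n)))$ time algorithm. We give a short proof of both results. We first *delete* some edges from the end blocks of $G$, then solve one ordinary edge-connectivity augmentation problem by Frank's theorem, and finally exchange ends of new edges at most $n-2$ times. The same method gives the known $O((nm+n^2\log n)\log n)$ time bound for constant $r$.

**Keywords:** undirected multigraph, edge-connectivity, biconnectivity, graph augmentation, min-max theorem.

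## 1 Introduction

Let $G=(V,E)$ be an undirected multigraph with $n\ge3$ vertices, in which $m$ pairs of vertices are adjacent. We write $\lambda_G(x,y)$ for the largest number of edge-disjoint paths joining $x$ and $y$. Given an integer function $r$ on the pairs of vertices, $G$ is *$r$-edge-connected* if $\lambda_G(x,y)\ge r(x,y)$ for all pairs. It is *$(r,2)$-connected* if it is also biconnected, that is, connected and without a cut vertex. Our problem is to make $G$ $(r,2)$-connected by adding as few edges as possible, parallel edges being allowed. A biconnected graph on at least three vertices is 2-edge-connected, so replacing $r$ by $\max\{r,2\}$ does not change the problem. As in [9], we assume $r\ge2$ throughout.

Each of the two requirements is well understood on its own. Edge-connectivity augmentation with a constant requirement was solved by Watanabe and Nakamura [15] and by Cai and Sun [1], and Nagamochi and Ibaraki [13] gave a fast algorithm. Frank [4] settled the case of general $r$ by means of Mader's splitting theorem [10], and Gabow [5] improved the running time. Biconnectivity augmentation was solved by Eswaran and Tarjan [3].

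The combined problem was solved by Ishii, Nagamochi and Ibaraki [9], and we know of no other proof of their theorem. They attach a new vertex to $G$ by a minimal set of edges and bound the size of this set by analysing three types of critical cuts. After a parity correction they split off the new vertex, and then switch pairs of new edges until at most one cut vertex is left. A further case analysis, which returns to the critical cuts, shows that the last cut vertex can be removed optimally. The method of extension and splitting has also been applied to a different mixed requirement, $(2k,k)$-connectivity [2, 8].

In this paper we show that Frank's method need not be reopened. Deleting suitable edges forces *every* edge-connectivity augmentation to reach all end blocks, and the deletions do not raise its cost above the known lower bound. We then add all remaining edges *before* exchanging any. With enough new edges present, an exchange is available at every cut vertex, so the last one needs no separate treatment. Critical cuts, the parity correction and the final augmentation phase all disappear.

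The theorem and its lower bounds are due to [9]. So are the two exchange operations, one of which is used there only for simple graphs, and the counting argument by which they preserve edge-connectivity. The use of end blocks goes back to [3]. Our contributions are the reduction by edge deletion, and the short joint treatment of the two exchanges. Apart from elementary facts on cuts and blocks, the min-max formula uses only Frank's theorem, which concerns edge-connectivity alone. Its two ingredients, Mader's theorem and Frank's uncrossing of tight cuts, are both quoted without proof in [9] as well. We use no lemma of [9].

Section 2 gives the definitions, the lower bounds and Frank's theorem. Section 3 presents the algorithm and the main theorem. Sections 4–6 justify the three steps, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Definitions

Graphs have no loops, and parallel edges are stored as multiplicities. We write $G+F$ for $G$ with the edges of $F$ added, $G[X]$ for the subgraph induced by $X$, and $p(G)$ for the number of components. A singleton $\{v\}$ is also written $v$.

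A *cut* is a nonempty proper subset $X$ of $V$. Its *size* $c_G(X)$ is the number of edges leaving $X$, and $\Gamma_G(X)$ is the set of vertices outside $X$ that have a neighbor in $X$. Put
$$r(X)=\max\{r(x,y)\mid x\in X,\ y\in V-X\},\qquad q_G(X)=r(X)-c_G(X).$$
Note that $q_G(X)=q_G(V-X)$. The cut $X$ is *deficient* if $q_G(X)>0$. By Menger's theorem, $G$ is $r$-edge-connected if and only if no cut is deficient.

If a cut $X$ is the disjoint union of nonempty sets $Y$ and $Z$ with no edge between them, then
$$q_G(X)\le q_G(Y)+q_G(Z)-2. \tag{2.1}$$
Indeed, $c_G(X)=c_G(Y)+c_G(Z)$, and $r(X)\le\max\{r(Y),r(Z)\}\le r(Y)+r(Z)-2$.

A vertex $v$ is a *cut vertex* if $p(G-v)>p(G)$. If a block of $G$ contains exactly one cut vertex $z$, the set $L$ of its other vertices is called a *leaf* with *root* $z$. The following facts are immediate from the forest of blocks and cut vertices.

- The leaves are pairwise disjoint and contain no cut vertex. A leaf $L$ with root $z$ satisfies $\Gamma_G(L)=\{z\}$.
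- If $v$ is a cut vertex, each component of $G-v$ that contains a neighbor of $v$ contains a leaf. In particular, a graph with a leaf has at least two leaves.

### 2.2 Lower Bounds

Following [9], define
$$\alpha(G)=\max\Big\{\sum_{X\in\mathcal X}q_G(X)+\sum_{Y\in\mathcal Y}\big(2-|\Gamma_G(Y)|\big)\Big\},\qquad \beta(G)=\max_{v\in V}\,p(G-v)-1.$$
Here $\mathcal X$ and $\mathcal Y$ are possibly empty families whose members, taken together, are pairwise disjoint cuts, and $Y\cup\Gamma_G(Y)\ne V$ for each $Y\in\mathcal Y$. A leaf may serve as a member of $\mathcal Y$, and it contributes 1. Hence $\alpha(G)\ge2$ if $G$ has a leaf.

**Lemma 2.1.** *If $G+F$ is $(r,2)$-connected, then $|F|\ge\gamma(G):=\max\{\lceil\alpha(G)/2\rceil,\beta(G)\}$.*

**Proof.** At least $q_G(X)$ edges of $F$ leave each $X\in\mathcal X$, and at least $2-|\Gamma_G(Y)|$ leave each $Y\in\mathcal Y$. Thus $2|F|\ge\alpha(G)$. For every $v$, the set $F$ must connect the components of $G-v$, so $|F|\ge\beta(G)$. □

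### 2.3 Edge-Connectivity Augmentation

Let $\nu(G)$ be the maximum of $\sum_{X\in\mathcal X}q_G(X)$ over all families $\mathcal X$ of pairwise disjoint cuts.

**Theorem 2.1** (Frank [4]; time bound by Gabow [5]). *For $r\ge2$, the smallest number of new edges that make a multigraph $G$ $r$-edge-connected is $\lceil\nu(G)/2\rceil$. Such a set of edges can be found in $O(n^3(m+n)\log(n^2/(m+n)))$ time.*

Frank's statement for arbitrary $r$ excludes so-called marginal components. These do not occur here, since every component $C\ne V$ has $q_G(C)\ge2$.

## 3 The Algorithm

Call a set $F$ of new edges *feasible* if $G+F$ is $r$-edge-connected and every leaf of $G$ contains an end of an edge of $F$. The first two steps produce a feasible set, and the third removes the cut vertices without changing its size. The properties stated along the way are proved in Sections 4–6. Leaves and roots always refer to the input graph $G$.

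**Algorithm DELETE-AND-AUGMENT**

**Step I (Deleting edges).** Start with $G':=G$. For each leaf $L$ with root $z$, delete edges between $z$ and $L$ from $G'$, one at a time, as long as no subset of $L$ is deficient in $G'$.

**Property 3.1.** *At the end of Step I, every leaf contains a cut that is deficient in $G'$, and $\nu(G')\le\alpha(G)$.*

**Step II (Adding edges).** Find a smallest set $F$ such that $G'+F$ is $r$-edge-connected. If $|F|<\beta(G)$, add arbitrary new edges to $F$ until $|F|=\beta(G)$.

**Property 3.2.** *The resulting set $F$ is feasible, and $\beta(G)\le|F|\le\gamma(G)$.*

**Step III (Exchanging edges).** While $H=G+F$ has a cut vertex $v$, perform one of the following exchanges. In both, $A$ is the component of $H-v$ containing $a$, and $B=V-A-v$.

- **(a)** If $F$ has an edge $(a,v)$, replace it by $(a,b)$ for any $b\in B$.
- **(b)** Otherwise, take an edge $(a,a')\in F$ that is not a bridge of $H-v$, and an edge $(b,b')\in F$ with $b,b'\in B$. Replace them by $(a,b)$ and $(a',b')$.

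When no cut vertex is left, output $F$.

**Property 3.3.** *Let $F$ be feasible with $|F|\ge\beta(G)$, and let $v$ be a cut vertex of $H=G+F$. Then the exchange can be carried out, and the resulting set $F'$ and graph $H'=G+F'$ satisfy the following.*

1. *$F'$ is feasible.*
2. *For every $w\in V$, vertices connected in $H-w$ are also connected in $H'-w$. Moreover, $p(H'-v)<p(H-v)$.*

By Property 3.3, each exchange decreases $\sum_{w}p(H-w)$. This sum is at least $n$. It is at most $2n-2$, because $p(H-w)$ is at most the degree of $w$ in a spanning tree of $H$. Step III therefore stops after at most $n-2$ exchanges, and $G+F$ is then $(r,2)$-connected with $|F|\le\gamma(G)$. Together with Lemma 2.1 and the running times established below, this gives the main theorem.

**Theorem 3.1** (Ishii, Nagamochi and Ibaraki [9]). *Let $G$ be a multigraph with $n\ge3$ vertices and $m$ adjacent pairs, and let $r\ge2$. The smallest number of new edges that make $G$ $(r,2)$-connected is $\max\{\lceil\alpha(G)/2\rceil,\beta(G)\}$. An optimal set of edges can be found in $O(n^3(m+n)\log(n^2/(m+n)))$ time.*

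## 4 Step I

**Proof of Property 3.1.** The deletions at a leaf $L$ stop, at the latest, when one edge leaves $L$, since $L$ itself is then deficient. They do not change the size of any subset of another leaf. This proves the first assertion.

Write $q'=q_{G'}$, and call a leaf *weakened* if an edge was deleted at it. Fix a weakened leaf $L$ with root $z$, and let $(z,x)$ be the last edge deleted at $L$. No subset of $L$ was deficient before this deletion, so
$$q'(Z)\le1\ \text{ for all nonempty } Z\subseteq L,\ \text{ with equality only if } x\in Z. \tag{4.1}$$
If $z\notin X$, no edge joins $X\cap L$ and $X-L$. Hence (2.1) and (4.1) give
$$q'(X-L)\ge q'(X)+1\quad\text{if } z\notin X,\ \ X\cap L\neq\emptyset\ \text{ and } X\not\subseteq L. \tag{4.2}$$

Let $\mathcal X$ be a family attaining $\nu(G')$ with as few members as possible. Every member is then deficient in $G'$. A member that meets $L$ and avoids $z$ lies inside $L$, as otherwise (4.2) would improve the family. By (4.1) it has value 1 and contains $x$. So there is at most one such member, which we call the *inner member* of $L$.

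Suppose that a member $Y$ contains $z$ but not all of $L$. If $V-Y\subseteq L$, then $q'(Y)\le 1$ by (4.1), and the only other possible member is the inner one. Thus $\nu(G')\le2\le\alpha(G)$, and we are done. Otherwise (4.2), applied to $V-Y$, gives $q'(Y\cup L)\ge q'(Y)+1$. Replace $Y$ by $Y\cup L$ and discard the inner member of $L$, if there is one. The new family is disjoint, and it has either a larger sum, or the same sum and fewer members. This is a contradiction.

We may therefore assume that every member containing the root of a weakened leaf contains that whole leaf. This has two consequences. First, a member that is not the inner member of any weakened leaf is left by no deleted edge, so it has the same value in $G$ as in $G'$. Second, if $L$ has an inner member, no other member meets $L$. We can then replace that member by $L$, which contributes the same value $2-|\Gamma_G(L)|=1$ as a member of $\mathcal Y$. After all these replacements we have families as in the definition of $\alpha(G)$, with total value $\nu(G')$. □

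We now bound the running time. For a leaf $L$ with root $z$, let $\mu(L)$ be the maximum of $q_{G'}(Z)$ over the nonempty sets $Z\subseteq L$. Up to complementation, these sets are exactly the cuts of $G'[L\cup z]$, and they have the same sizes there as in $G'$. Hence
$$\mu(L)=\max\{r(x,y)-\lambda_{G'[L\cup z]}(x,\bar y)\mid x\in L,\ y\in V-x\},$$
where $\bar y=y$ for $y\in L$ and $\bar y=z$ otherwise. A Gomory–Hu tree [7] thus yields $\mu(L)$ by $|L|$ maximum flow computations and $O(n|L|)$ further work.

If $\mu(L)\ge1$ initially, nothing is deleted. Otherwise list the neighbors $x_1,\dots,x_k$ of $z$ in $L$. By binary search, find the least $i$ for which deleting all edges from $z$ to $x_1,\dots,x_i$ makes $\mu(L)\ge1$. Then put back $\mu(L)-1$ of the edges $(z,x_i)$. This is where the one-by-one deletion would stop.

As the leaves are disjoint, Step I needs $O(n\log n)$ maximum flows in total. Each takes $O(n(m+n)\log(n^2/(m+n)))$ time [6], which keeps Step I within the bound of Theorem 3.1.

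## 5 Step II

**Proof of Property 3.2.** The graph $G+F$ contains $G'+F$, so it is $r$-edge-connected. Every leaf contains a cut deficient in $G'$, and an edge of $F$ must leave that cut. Hence $F$ is feasible. Finally, $|F|=\max\{\lceil\nu(G')/2\rceil,\beta(G)\}\le\gamma(G)$ by Theorem 2.1 and Property 3.1. □

The value $\beta(G)\le n-2$ can be computed in $O(n(m+n))$ time. So Step II runs within the time bound of Theorem 2.1.

## 6 Step III

**Proof of Property 3.3.** We first show that the edges required in (b) exist. In this case no edge of $F$ is incident to $v$. If all edges of $F$ were bridges of $H-v$, we would have
$$p(G-v)=p(H-v)+|F|\ge\beta(G)+2,$$
contrary to the definition of $\beta(G)$. So $(a,a')$ exists. Since $H$ is connected, $v$ is joined to both $A$ and $B$, necessarily by edges of $G$. Thus $v$ is a cut vertex of $G$, and $B$ contains a leaf. An edge of $F$ with an end in this leaf has both ends in $B$, and it serves as $(b,b')$.

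Call $A$ and $B$ the two *sides*. No edge of $H$ joins them, and both exchanges have the following features.

> $(*)$ Each side contains an end of at most one removed edge. Every end of a removed edge, other than $v$, is joined to the opposite side by an added edge.

*Proof of 1.* By symmetry it suffices to check cuts $X$ with $v\notin X$. If $X$ lies within one side, then $c_{H'}(X)\ge c_H(X)$ by $(*)$. If $X$ meets both sides, then $q_H(X)\le-2$ by (2.1), and at most two edges are removed. Hence $H'$ is $r$-edge-connected.

By $(*)$, the only vertex that can lose all its edges of $F$ is $v$, in case (a). If $v$ lies in a leaf, it is not a cut vertex of $G$. Some component of $H-v$ is then joined to $v$ by edges of $F$ only. There are at least two such edges, so one remains. Hence $F'$ is feasible.

*Proof of 2.* Since $H$ is 2-edge-connected and no edge joins the sides, $H[A\cup v]$ and $H[B\cup v]$ are 2-edge-connected. Each loses at most one edge and so stays connected. Also $H[A]$ stays connected, because it loses either no edge or an edge that is not a bridge. Given $w\in V$, put
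$$S=B\cup v\ \text{ if } w\in A,\qquad S=A\cup v\ \text{ if } w\in B,\qquad S=A\ \text{ if } w=v.$$
Then $S$ is connected in $H'-w$. It contains a whole side, and it contains $v$ unless $w=v$. By $(*)$, every end of a removed edge, other than $w$, lies in $S$ or is adjacent to $S$ in $H'$. So the two ends of each edge removed from $H-w$ are still connected in $H'-w$. Finally, the added edge $(a,b)$ joins two different components of $H-v$. □

Cut vertices and bridges can be found by depth-first search [14], so one exchange takes time linear in the number of adjacent pairs of $H$. Step III therefore takes $O(n^3)$ time. This completes the proof of Theorem 3.1.

Since Step I leaves $r$ unchanged, we also recover the faster bound of [9] for a constant requirement.

**Theorem 6.1** [9]. *If $n\ge 3$ and $r$ is a constant $\ell\ge2$, an optimal augmentation can be found in $O((nm+n^2\log n)\log n)$ time.*

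**Proof.** In Step I, $\mu(L)$ is now $\ell$ minus the minimum cut size of $G'[L\cup z]$. By [12], one such computation for every leaf takes $O(nm+n^2\log n)$ time in total, and the binary search adds a factor $O(\log n)$. Step II takes $O((nm+n^2\log n)\log n)$ time by [13].

For Step III, select in each block of $G+F$ a biconnected spanning subgraph of linear size, which is possible in linear time [11]. In a block with two vertices, select two parallel edges. Let $F_0$ consist of the selected edges of $F$, one edge of $F$ with an end in each leaf, and enough further edges of $F$ to make $|F_0|\ge\beta(G)$. Then $|F_0|=O(n)$, and $F_0$ is feasible for the constant requirement 2. Run Step III on $F_0$ with that requirement, in $O(n(m+n))$ time, leaving $F-F_0$ fixed.

No fixed edge joins two components of $(G+F_0)-w$ for any $w$. This holds initially by the choice of $F_0$, and it persists by Property 3.3(2). So at every exchange no edge of $G+F$ joins the two sides. The cut argument in the proof of Property 3.3(1) then shows that $G+F$ stays $\ell$-edge-connected. □

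## 7 Conclusion

We have reduced the problem of making a multigraph $(r,2)$-connected to one instance of $r$-edge-connectivity augmentation on a spanning subgraph. The rest of the work consists of $O(n\log n)$ maximum flows and at most $n-2$ exchanges. The exchanges may create parallel edges, and we have not treated the variant in [9] in which a simple graph must remain simple.
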